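# Sharp Variance Rates for k-th Nearest Neighbor Meta Learning of Classification Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Henze–Penrose (HP) bounds on the Bayes error can be estimated by counting the sample points whose $k$-th nearest neighbor has the other label. The weighted nearest neighbor (WNN) estimator of Noshad and Hero combines such counts at ranks of order $\sqrt n$, and its analysis takes their variance to be independent of $k$. We ask when this is true. For densities bounded above and below, with no smoothness assumed, the worst-case variance has exact order $k/n$ on the line, $\sqrt k/n$ in the plane, and $1/n$ in every dimension $d\ge3$. With the maximum norm in place of the Euclidean norm, it has order $k/n$ in every dimension. The upper bounds come from an energy inequality for a wave equation. We also prove a central limit theorem for the WNN estimator with ranks growing at any rate $o(n)$, and compute exactly how much its variance exceeds the efficient one.

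## 1. Introduction

No classifier has a smaller error probability than the Bayes error, so this number measures how well a set of features separates two populations. It is hard to estimate, and it is often replaced by bounds expressed through a divergence. Berisha et al. [2] gave upper and lower bounds in terms of the HP divergence. To compare two data sources through such bounds, one needs to know how much their estimates fluctuate.

Divergences are estimated either by plugging in density estimates or directly from a graph on the data. For plug-in estimators built on $k$-nearest neighbor ($k$-NN) distances, variances and normal limits with growing $k$ are known under smoothness conditions [7, 8]. When one observation is added, the distance to the $k$-th neighbor barely moves. Direct estimators use the *label* of that neighbor, which has no such stability.

The direct approach goes back to the spanning tree statistic of Friedman and Rafsky [3] and its nearest neighbor analogue [4]. Henze and Penrose [5] identified the limit of the former, and Sekeh et al. [6] bounded its variance. For fixed $k$, normal limits under alternatives follow from stabilization [10]. Kanekar [11] allows $k$ to grow in the graph joining each point to *all* of its first $k$ neighbors. For Poissonized samples, he finds the variance when $k=o(n)$ and an unconditional normal limit when $k=o(n^{1/4})$. That statistic sums over ranks and gives no control of a single rank.

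Noshad and Hero [1] keep only the edge to the $k$-th neighbor, and combine several ranks $k\asymp\sqrt n$ with signed weights. Their argument needs variance $O(1/n)$ at each of these ranks. They derive it from the assertion that resampling changes the edge count by at most two. However, a new point changes the $k$-th neighbor of every point that counts it among its first $k$ neighbors, and there are typically about $k$ of these. With this correction, the Efron–Stein inequality gives only $O(k^2/n)$; compare [9].

In this paper we determine the true dependence on $k$. The bound $O(1/n)$ holds for $d\ge3$ without any smoothness. It fails for $d\le2$, even for Hölder densities of small exponent. The reason is that the $k$-th neighbor samples the labels on a sphere of random radius, and spherical averaging smooths more strongly in higher dimension. This smoothing also underlies Stein's spherical maximal theorem [12]. To use it without loss, we show that the population $k$-NN radius has Lipschitz constant strictly less than one. Its graph is therefore a spacelike surface for the equation satisfied by spherical means. We then obtain the limit law of the WNN estimator for fixed sample sizes.

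## 2. Main Results

In this section we state the variance rates and the limit theorem. The proofs are in Section 5.

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ be independent samples from densities $f_X$ and $f_Y$. Put $n=N+M$, $p=N/n$, $q=1-p$ and $f=pf_X+qf_Y$. The HP divergence is
$$D_p=1-\int\frac{f_Xf_Y}{f}\,dx .$$

**Assumptions:** Fix a compact convex set $\Omega\subset\mathbb R^d$ of volume one, and constants $0<C_L<1<C_U$ and $0<p_0<1/2$. We assume $p,q\ge p_0$. Both densities belong to the class $\mathcal F$ of Borel densities that lie in $[C_L,C_U]$ on $\Omega$ and vanish elsewhere. Unless stated otherwise, distances are Euclidean and constants depend only on $\Omega,C_L,C_U,p_0$.

We write
$$\omega(s)=\sup\{|f_X(x)-f_X(y)|+|f_Y(x)-f_Y(y)|:\ x,y\in\Omega,\ |x-y|\le s\}.$$
This is at most $2C_U$, whether or not the densities are continuous.

### 2.1 $k$-NN Estimator

**Definition** ([1]). Let $Q_k(x)$ be the $k$-th nearest neighbor of a point $x$ among the other points of the pooled sample. Let $\mathcal E_k$ be the set of directed edges $(x,Q_k(x))$ that are dichotomous, that is, whose ends come from different samples. The $k$-NN estimator is
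$$\widehat D_k=1-|\mathcal E_k|\,\frac{n}{2NM}.$$

**Theorem 2.1.** *There are $\kappa,c,C>0$ such that, for $1\le k\le\kappa n$,*
$$c\,\frac{\Lambda}{n}\le\sup_{f_X,f_Y\in\mathcal F}\mathbb V[\widehat D_k]\le C\,\frac{\Lambda}{n},\qquad
\Lambda=\begin{cases}k,&d=1,\\ \sqrt k,&d=2,\\ 1,&d\ge3.\end{cases}$$
*If neighbors are defined by the maximum norm, the same holds with $\Lambda=k$ in every dimension.*

**Remark 1.** The bounds on the densities cannot be dropped. Place a one-dimensional example on a segment in $\mathbb R^d$ and add a small continuous noise. As the noise vanishes, the ranks are almost surely eventually those of the noiseless sample. So unrestricted densities produce variance at least $ck/n$ in every dimension.

The next theorem describes the effect of smoothness in low dimension.

**Theorem 2.2.**

*(a) If $d=2$ and $1\le k\le\kappa n$, then*
$$\mathbb V[\widehat D_k]\le \frac Cn\Big(1+\sqrt k\;\omega\big(\sqrt{k/n}\big)^2\Big).$$

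*(b) Let $k\asymp\sqrt n$, and restrict the supremum in Theorem 2.1 to $\gamma$-Hölder densities with a fixed positive Hölder constant. Then, as $n\to\infty$,*
$$n\sup\mathbb V[\widehat D_k]\gtrsim\begin{cases}n^{1/2-3\gamma},&d=1,\ 0<\gamma<1/6,\\ n^{1/4-2\gamma},&d=2,\ 0<\gamma<1/8.\end{cases}$$

**Remark 2.** By (b), the variance bound of [1, Theorem 2.2] is not uniform in $k$ over the classes for which it is stated. By (a), it does hold in the plane at $k\asymp\sqrt n$ when $\gamma\ge1/2$.

### 2.2 WNN Estimator

**Definition** ([1]). For ranks $k_1<\dots<k_L$ and real weights with $\sum_lW_l=1$, the WNN estimator is $\widehat D^W=\sum_lW_l\widehat D_{k_l}$.

For $d\ge3$ and $k_L\le\kappa n$, Theorem 2.1 gives $\mathbb V[\widehat D^W]\le C\|W\|_1^2/n$. For continuous densities we can identify the fluctuations exactly.

**Theorem 2.3.** *Let $d\ge2$. Fix $L$, $W$ and densities $f_X,f_Y\in\mathcal F$ that are continuous on $\Omega$. Suppose that $N/n$ converges, with limit again denoted by $p$, and that*
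$$k_1\to\infty,\qquad k_L=O(k_1),\qquad k_L=o(n).$$
*If $d=2$, suppose also that $\sqrt{k_1}\,\omega(\sqrt{k_1/n})^2\to0$. Then*
$$\sqrt n\,\big(\widehat D^W-\mathbb E\widehat D^W\big)\ \Rightarrow\ \mathcal N\Big(0,\ \sigma_0^2+\|W\|_2^2\,\frac{1-D_p}{4pq}\Big),$$
*where*
$$\sigma_0^2=\frac{q^2}{p}\,\mathbb V\Big[\frac{f_Y^2}{f^2}(X_1)\Big]+\frac{p^2}{q}\,\mathbb V\Big[\frac{f_X^2}{f^2}(Y_1)\Big].$$

**Remark 3.** The term $\sigma_0^2$ is the variance given by the efficient influence function of $D_p$; compare [8]. The weights of [1] minimize $\|W\|_2$ subject to bias constraints. Theorem 2.3 shows that this choice exactly minimizes the limiting variance under those constraints, simultaneously for all the densities covered. It also shows that no fixed number of ranks gives efficiency, since $\|W\|_2^2\ge1/L$.

## 3. Numerical Results

In this section we evaluate Theorem 2.3 in closed form; no simulation is involved. Take $p=q=1/2$. The limiting variance is $\sigma_0^2+\|W\|_2^2(1-D_p)$. Bounding variances by second moments and using $f_X^3+f_Y^3\le8f^3$ gives $\sigma_0^2\le4(1-D_p)$.

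Consider the ranks $k_j=\lfloor j^d\sqrt N\rfloor$ for $j=1,\dots,d+1$. The constraints of [1] become $\sum_jW_j=1$ and $\sum_jW_jj^i=0$ for $1\le i\le d$. Their solution is $W_j=(-1)^{j-1}\binom{d+1}{j}$, so that $\|W\|_2^2=\binom{2d+2}{d+1}-1$.

| $d$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| $\lVert W\rVert_2^2$ | 19 | 69 | 251 | 705431 |

With these ranks, most of the limiting variance is due to the weights.

## 4. Conclusion

We found the exact worst-case order of the variance of the $k$-th neighbor estimator of the HP divergence. It is independent of $k$ precisely when $d\ge3$, and this property is lost under the maximum norm. We also obtained the limit law of the WNN estimator. That law is centered at the mean, so a confidence interval for $D_p$ requires a separate bias bound. For $d\le2$, we have not determined the smallest Hölder exponent that restores the rate $1/n$.

## 5. Proofs

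In this section we first reduce the problem to a Poisson sample and bound its variance. We then prove the three theorems.

### 5.1 Notation and reductions

Give the $X$ points the label $\ell=1$ and the $Y$ points the label $\ell=-1$. For $u:\Omega\to[0,1]$ put
$$S_k^u=\sum_xu(x)\ell(x)\ell(Q_k(x)),\qquad S_k=S_k^1 .$$
Then $\widehat D_k=1-(n-S_k)/(4pqn)$. Let $d\mu=f\,dx$ and
$$\psi=\frac{pf_X-qf_Y}{f},\quad r=(k/n)^{1/d},\quad I=[k/2,2k],\quad g(z)=k^{-1/2}e^{-|z|/\sqrt k}.$$
Balls are open, $v_d$ is the volume of the unit ball, and $\sigma$ is the uniform probability on the unit sphere. Spherical means are written $A_sF(x)=\int F(x+s\theta)\,d\sigma(\theta)$.

By convexity there are $s_0,c_0>0$ with the following property. Every $x\in\Omega$ has a set of directions $\Theta_x$, with $\sigma(\Theta_x)\ge c_0$, such that $x+s\theta\in\Omega$ for $\theta\in\Theta_x$ and $0\le s\le2s_0$. Hence $A_sf(x)\asymp1$ for $s\le s_0$. Define $s_t(x)$ by $n\mu(B(x,s_t(x)))=t$. For $t\asymp k$ and small $\kappa$,
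$$s_t(x)\asymp r,\qquad s_t(x)\le s_0,\qquad|\partial_ts_t(x)|\le Cr/k .$$

**Poisson samples.** Let $\Pi$ be the labelled Poisson process with intensities $Nf_X$ and $Mf_Y$ for the two labels. Write $n\hat\mu$ for its intensity measure, and $\mathbb E_\Pi,\mathbb V_\Pi$ for its mean and variance. Given the locations, the labels are independent with means $\psi$.

Put $T_x=n\mu(B(x,|Q_k(x)-x|))$. If $Q_k(x)$ does not exist, set $T_x=n$ and $\ell(Q_k(x))=\psi(Q_k(x))=0$.

The Mecke formula [14, Ch. 4] computes the expected sum over distinct tuples of points by inserting the tuple into $\Pi$ and integrating against the intensity. For bounded scores $\zeta_x$ it gives
$$\mathbb V_\Pi\Big[\sum_x\zeta_x\Big]=n\!\int\!\mathbb E\zeta_x^2\,d\hat\mu+n^2\!\iint\!\big(\mathbb E\zeta_x^{x'}\zeta_{x'}^{x}-\mathbb E\zeta_x\,\mathbb E\zeta_{x'}\big)\,d\hat\mu\,d\hat\mu, \tag{1}$$
where a superscript denotes an additional inserted point. If each $\zeta_x$ is determined by the points within distance $s$ of $x$, the last integrand vanishes for $|x-x'|>2s$.

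Let $\zeta_x$ be any function of $x$ and $Q_k(x)$ bounded by $2$. For every $d$ and either norm,
$$\mathbb V_\Pi\Big[\sum_x\zeta_x1_{T_x\in I}\Big]\le Cnk,\qquad\mathbb V_\Pi\Big[\sum_x\zeta_x1_{T_x\notin I}\Big]\le Cne^{-ck}. \tag{2}$$
The first bound is (1) with $s=Cr$. For the second, split into the events $\{T_x<k/2\}$, indexed by $j=0$, and $\{2^jk<T_x\le2^{j+1}k\}$ for $j\ge1$. The $j$-th piece is determined within distance $C2^{j/d}r$. By Poisson tail bounds its event has probability at most $Ce^{-c2^jk}$, also with an additional point. By (1) its variance is at most $Cn2^jke^{-c2^jk}$. Summing standard deviations proves (2).

**Fixed sample sizes.** Fix $\varepsilon>0$. If $k/n$ is small enough in terms of $\varepsilon$, then in either model all edges have length at most $\varepsilon$, except with probability exponentially small in $n$. To see this, cover $\Omega$ by finitely many balls of radius $\varepsilon/2$ centered in $\Omega$, and apply Chernoff's bound to their counts.

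Let $G\subset\Omega$, and write $\Pi_\pm$ for the counts of the two labels. The fixed-size sample is $\Pi$ conditioned on its two total counts. The law of its restriction to $G$ therefore has density
$$\frac{\Pr(\Pi_+(\Omega\setminus G)=N-a)}{\Pr(\Pi_+(\Omega)=N)}\cdot\frac{\Pr(\Pi_-(\Omega\setminus G)=M-b)}{\Pr(\Pi_-(\Omega)=M)} \tag{3}$$
relative to the Poisson law, where $a,b$ are the observed counts in $G$. By Stirling's formula, (3) is at most $C/|\Omega\setminus G|$.

Fix $\varepsilon_1$ so small that the $\varepsilon_1$-neighborhood $G$ of any set of diameter at most $\varepsilon_1$ has volume at most $1/2$. If $u$ is supported on such a set, then $S_k^u$ can be computed from the points in $G$, except with exponentially small probability. Hence, for fixed sample sizes,
$$\mathbb E\big(S_k^u-\mathbb E_\Pi S_k^u\big)^2\le C\,\mathbb V_\Pi[S_k^u]+C. \tag{4}$$

### 5.2 The variance of a Poisson sample

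Throughout this subsection $d\ge2$ and the norm is Euclidean.

**Lemma 5.1.** *For $x\in\Omega$, $0<s\le s_0$ and any ball $B(x',s')$,*
$$\mu\big(B(x,s)\,\triangle\,B(x',s')\big)\ge c\,s^{d-1}\min(|x-x'|,s). \tag{5}$$
*Moreover, there is a constant $\vartheta<1$ such that $s_t$ is $\vartheta$-Lipschitz on $\Omega$ for every $t\in I$.*

**Proof.** Let $b=|x-x'|>0$ and $P(y)=|y-x'|^2-s'^2$. Then $P(x+s\theta)$ equals a constant plus $2s\,\theta\cdot(x-x')$. For $d\ge2$, a coordinate of $\theta$ has a uniformly continuous distribution function. So $|P(x+s\theta)|\ge csb$ on a subset of $\Theta_x$ of measure at least $c_0/2$.

Along each of these rays, up to radius $2s$, the derivative of $P$ is at most $2(2s+b)$ in absolute value. Thus $P$ keeps its sign at radii within $c\min(b,s)$ of $s$. If the sign is positive, the inner half of this segment lies in the symmetric difference. Otherwise the outer half does. The segments lie in $\Omega$, and (5) follows.

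Now let $x'\in\Omega$, $s=s_t(x)$ and $b\le s$. The ball $B(x',s+b)$ contains $B(x,s)$, so by (5) its mass is at least $t/n+cs^{d-1}b$. Reducing its radius by $c'b$ removes mass at most $Cc's^{d-1}b$. For a small constant $c'$ this gives $s_t(x')\le s_t(x)+(1-c')b$. Subdividing segments extends the bound to all $x,x'\in\Omega$. ∎

Put $\nu=1$ if $d=2$ and $\nu=2$ if $d\ge3$, so that $\Lambda=k^{1-\nu/2}$.

**Lemma 5.2.** *For $t\in I$ and bounded Borel $F$ with compact support,*
$$\int_\Omega\big|A_{s_t(x)}F(x)-A_{s_k(x)}F(x)\big|^2dx\le C\Big(\frac{|t-k|}{k}\Big)^{\nu}\|F\|_2^2 .$$

**Proof.** First let $F$ be a real Schwartz function. Then $U(x,s)=A_sF(x)$ satisfies Darboux's equation $U_{ss}+\frac{d-1}{s}U_s=\Delta U$. We apply the classical energy method for waves (see [15, §2.4]). The energy density $e=U_s^2+|\nabla U|^2$ satisfies
$$\partial_se=2\,\mathrm{div}(U_s\nabla U)-\frac{2(d-1)}{s}U_s^2\le2\,\mathrm{div}(U_s\nabla U).$$

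For $\tau\in I$, extend $s_\tau$ to $\mathbb R^d$ by composing it with the projection onto $\Omega$. The extension is $\vartheta$-Lipschitz and at least $c_1r$ for a constant $c_1>0$. Integrating over $\{c_1r<s<s_\tau(x)\}$ gives
$$\int e(x,s_\tau(x))\,dx-\int e(x,c_1r)\,dx\le-2\int(U_s\nabla U)(x,s_\tau(x))\cdot\nabla s_\tau(x)\,dx .$$
The right side is at most $\vartheta\int e(x,s_\tau(x))\,dx$, and can be absorbed because $\vartheta<1$.

The Fourier multiplier of $A_s$ is $j(s|\xi|)$, where $j(z)=\int\cos(z\theta_1)\,d\sigma$. The standard Bessel estimates give $j(z)^2+j'(z)^2\le C(1+z)^{1-d}\le Cz^{-\nu}$. By Plancherel's theorem,
$$\int e(x,s_\tau(x))\,dx\le C\int|\xi|^2(r|\xi|)^{-\nu}|\hat F(\xi)|^2\,d\xi. \tag{6}$$

Assume $t\ne k$ and put $\lambda=k/|t-k|$. With a smooth radial cutoff, write $F=F_0+F_1$, where $F_0$ has frequencies $|\xi|\le2\lambda/r$ and $F_1$ has frequencies $|\xi|\ge\lambda/r$.

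For $F_0$, write the difference of the two means as $\int_k^tU_s(x,s_\tau(x))\,\partial_\tau s_\tau(x)\,d\tau$. By Minkowski's inequality and (6), its $L^2(\Omega)$ norm is at most
$$C\,\frac r\lambda\cdot\frac{\lambda^{1-\nu/2}}{r}\,\|F\|_2=C\lambda^{-\nu/2}\|F\|_2 .$$

For $F_1$, write $F_1=\mathrm{div}\,V$ with $\hat V=-i\xi\hat F_1/|\xi|^2$. Then $A_sF_1=\sum_i\partial_iA_sV_i$. Applying (6) to each $V_i$ gives
$$\int|A_{s_\tau(x)}F_1(x)|^2\,dx\le C\lambda^{-\nu}\|F\|_2^2\qquad(\tau=t,k).$$

This proves the lemma for Schwartz functions. For general $F$, consider the sum of Lebesgue measure and the images of $1_\Omega\,dx\,d\sigma$ under $(x,\theta)\mapsto x+s_\tau(x)\theta$, for $\tau=t,k$. This is a Radon measure, so $C_c^\infty$ is dense in its $L^2$ space. Both sides of the inequality are continuous in that space. ∎

**Lemma 5.3.** *Let $x\ne x'$ lie in $\Omega$, and let $t,t'\in[k/a_0,a_0k]$ for a fixed $a_0$. Put $B=B(x,s_t(x))$, $B'=B(x',s_{t'}(x'))$ and*
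$$\rho=\min(1,|x-x'|/r),\qquad\pi(a,b)=\Pr\big(\Pi(B)=a,\ \Pi(B')=b\big).$$
*Let $\nabla_1,\nabla_2$ be the backward differences in $a$ and $b$. For all integers $a,b$ and $i,j\in\{0,1\}$,*
$$|\nabla_1^i\nabla_2^j\pi(a,b)|\le C\rho^{-1/2}(k\rho)^{-(i+j)/2}\,g(t-a)\,g(t'-b).$$
*Here $C$ and $\kappa$ may depend on $a_0$.*

**Proof.** Let $m_1,m_2,m_{12}$ be the $n\mu$-masses of $B\setminus B'$, $B'\setminus B$ and $B\cap B'$. The generating function of $\pi$ is
$$\Phi(z,z')=\exp\{m_1(z-1)+m_2(z'-1)+m_{12}(zz'-1)\}.$$
Take $|z|=e^{\lambda}$ and $|z'|=e^{\lambda'}$ with $|\lambda|=|\lambda'|=k^{-1/2}$, and with arguments $\alpha,\alpha'\in[-\pi,\pi]$. Writing $\|\cdot\|$ for the distance to $2\pi\mathbb Z$, we have
$$|\Phi|\le Ce^{\lambda t+\lambda't'-cR},\qquad R=m_1\alpha^2+m_2\alpha'^2+m_{12}\|\alpha+\alpha'\|^2 .$$

By (5), $m_1+m_2\ge ck\rho$. Also, either $m_{12}\ge k/(2a_0)$, or both $m_1$ and $m_2$ are at least $k/(2a_0)$. In each case the triangle inequality gives
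$$R\ge ck\rho(\alpha^2+\alpha'^2)+ck\|\alpha+\alpha'\|^2 .$$

The differences multiply $\Phi$ by $(1-z)^i(1-z')^j$, and $|1-z|\le C(|\alpha|+k^{-1/2})$. Cauchy's formula therefore bounds the required coefficient by
$$C\,e^{\lambda(t-a)+\lambda'(t'-b)}\,(k\rho)^{-(i+j)/2}\,(k\rho)^{-1/2}k^{-1/2}.$$
Choose the signs of $\lambda,\lambda'$ to make both exponents nonpositive. ∎

Let $\deg_k(y)$ be the number of points of $\Pi$ whose $k$-th neighbor in $\Pi\cup\{y\}$ is $y$.

**Lemma 5.4.** *For each integer $m\ge1$, $\mathbb E_\Pi\deg_k(y)^m\le C_m$ for all $y\in\Omega$ and $1\le k\le\kappa n$.*

**Proof.** Edges longer than $s_0$ occur with exponentially small probability, so they contribute $O(1)$. For the others, put
$$Z_a=\{x\in\Omega:\ |x-y|\le s_0,\ \Pi(B(x,|x-y|))=a\}.$$
This is a truncated Brillouin zone of $y$; see [13].

For a fixed direction $\theta$, the balls $B(y+s\theta,s)$ increase with $s$. Their counts form a unit-rate Poisson process in the time $t_\theta(s)=n\mu(B(y+s\theta,s))$. The time $\Delta_a(\theta)$ that this process spends in state $a$ is dominated by a unit exponential variable.

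By (5), $t_\theta'(s)\ge cns^{d-1}$ almost everywhere on the set where $y+s\theta\in\Omega$ and $s\le s_0$. Polar coordinates then give
$$n\mu(Z_a)\le C\int\Delta_a(\theta)\,d\sigma(\theta).$$
By Jensen's inequality, each moment of $n\mu(Z_a)$ is bounded uniformly in $a$.

When $m$ points are inserted, the ball of each contains at most $m-1$ of the others. By the Mecke formula, the $m$-th factorial moment of the number of short incoming edges is thus at most $\mathbb E\big(\sum_{a=k-m}^{k-1}n\mu(Z_a)\big)^m\le C_m$. ∎

**Proposition 5.5.** *Let $u$ be a function of the labelled point, with $|u|\le1$, that vanishes at locations outside $K\subset\Omega$. Let $K^+$ be the $Cr$-neighborhood of $K$ in $\mathbb R^d$. Take either $v=\ell$ and $H=1$, or $v=\psi$ and $H=\omega(r)$. Then*
$$\mathbb V_\Pi\Big[\sum_xu(x)\big(v(Q_k(x))-\psi(x)\big)\Big]\le Cn|K^+|\big(H^2+\Lambda\,\omega(r)^2\big)+Cne^{-ck}.$$

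**Proof.** By convexity, $\psi$ varies by at most $C\omega(r)$ over distances $O(r)$. Define
$$\bar\psi_x(t)=\frac{A_s(\psi f)(x)}{A_sf(x)}\bigg|_{s=s_t(x)},\qquad h_x(y)=\big(v(y)-\bar\psi_x(k)\big)\,1\{n\mu(B(x,|y-x|))\in I\}.$$
Then $v(Q_k(x))-\psi(x)$ equals
$$\big(\bar\psi_x(k)-\psi(x)\big)+\big(v(Q_k(x))-\bar\psi_x(k)\big)1_{T_x\notin I}+h_x(Q_k(x)),$$
with the last term read as zero if there is no $k$-th neighbor. The first term gives a linear statistic, with variance at most $Cn|K|\omega(r)^2$. The second is covered by (2).

It remains to apply (1) to $\zeta_x=u(x)h_x(Q_k(x))$. This score is bounded by $CH$ and is determined within distance $Cr$. Put
$$\bar h_x(t)=\bar\psi_x(t)-\bar\psi_x(k),\qquad\delta(x)=\int_I|\bar h_x(t)|\,g(t-k)\,dt .$$
In polar coordinates about $x$, the measure $n\,d\hat\mu(y)$ is $dt$ times a probability measure on the labelled sphere of radius $s_t(x)$. For $t\in I$, the mean of $h_x$ on that sphere is $\bar h_x(t)$. The density $e^{-t}t^{k-1}/(k-1)!$ of $T_x$ is at most $Cg(t-k)$ on $I$. Hence $|\mathbb E\zeta_x|\le C\delta(x)$.

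*Edges with a common vertex.* Consider the first term of (1), together with the configurations in which $Q_k(x)=x'$, $Q_k(x')=x$ or $Q_k(x)=Q_k(x')$. By Lemma 5.4 their total contribution is at most
$$CH^2\,n\int_{K^+}\big(1+\mathbb E\deg_k(y)^2\big)\,d\mu(y)\le CnH^2|K^+| .$$

*Disjoint edges.* The remaining part of $\mathbb E\zeta_x^{x'}\zeta_{x'}^x$ is $u(x)u(x')J(x,x')$, where
$$J=n^2\iint h_x(y)\,h_{x'}(y')\,\pi\big(a-1_{y'\in B},\ b-1_{y\in B'}\big)\,d\hat\mu(y)\,d\hat\mu(y').$$
Here $B=B(x,|y-x|)$, $B'=B(x',|y'-x'|)$, $a=k-1-1_{x'\in B}$ and $b=k-1-1_{x\in B'}$. The probability in the integrand equals
$$(1-1_{y'\in B}\nabla_1)(1-1_{y\in B'}\nabla_2)\,\pi(a,b).$$

Fix the masses $t,t'$ of the two balls. This fixes $B,B',a,b$ and $\pi$, while $y$ and $y'$ range independently over the two spheres. Averaging over them gives
$$\big(\bar h_x(t)-\beta\nabla_2\big)\big(\bar h_{x'}(t')-\beta'\nabla_1\big)\pi(a,b),\qquad|\beta|,|\beta'|\le CH .$$
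Now apply Lemma 5.3 and integrate over $t,t'\in I$:
$$|J|\le C\rho^{-1/2}\Big(\delta(x)+\frac H{\sqrt{k\rho}}\Big)\Big(\delta(x')+\frac H{\sqrt{k\rho}}\Big)\le C\rho^{-1/2}\Big(\delta(x)^2+\delta(x')^2+\frac{H^2}{k\rho}\Big).$$
The same bound covers $|\mathbb E\zeta_x\,\mathbb E\zeta_{x'}|$. Since $d\ge2$, we have $n\int_{|x'-x|\le Cr}\rho^{-3/2}dx'\le Ck$. Therefore
$$\mathbb V_\Pi\Big[\sum_x\zeta_x\Big]\le CnH^2|K^+|+Cnk\int_K\delta(x)^2\,dx. \tag{7}$$

*Spherical means.* Cover $K$ by grid cubes of side $r$. For a cube $\square$ that meets $K$, choose $x_0\in\square\cap K$. Let $F_1$ and $F_2$ be the restrictions of $(\psi-\psi(x_0))f$ and $f$ to the $Cr$-neighborhood of the cube. On $\square\cap\Omega$, at $s=s_t(x)$,
$$\bar\psi_x(t)-\psi(x_0)=\frac{A_sF_1(x)}{A_sF_2(x)} .$$
The numerator is at most $C\omega(r)$ in absolute value and the denominator is at least $c$. Applying Lemma 5.2 to both gives
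$$\int_{\square\cap\Omega}\bar h_x(t)^2dx\le C\omega(r)^2r^d\,(|t-k|/k)^\nu .$$
Sum over the cubes and use the Cauchy–Schwarz inequality in $t$:
$$\int_K\delta^2\le C\omega(r)^2|K^+|\int_I\Big(\frac{|t-k|}k\Big)^\nu g(t-k)\,dt\le C\omega(r)^2|K^+|\,k^{-\nu/2}.$$
Substituting in (7) finishes the proof. ∎

### 5.3 Proof of Theorems 2.1 and 2.2

**Upper bounds.** Partition $\Omega$ into a fixed number of sets $K$ of diameter at most $\varepsilon_1$, and apply (4) to each. By (2), for every $d$ and either norm,
$$\mathbb E(S_k-\mathbb E_\Pi S_k)^2\le Cnk. \tag{8}$$
For the Euclidean norm and $d\ge2$, use Proposition 5.5 with $u=\ell1_K$ and $v=\ell$. The linear statistic $\sum_xu\psi$ has variance $O(n)$, so
$$\mathbb E(S_k-\mathbb E_\Pi S_k)^2\le Cn\big(1+\Lambda\,\omega(r)^2\big). \tag{9}$$
This proves the upper bounds of Theorem 2.1, and Theorem 2.2(a). In all cases it also gives
$$|\mathbb ES_k-\mathbb E_\Pi S_k|\le C\sqrt{n\Lambda}. \tag{10}$$

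**A family of densities.** Translate $\Omega$ so that it contains a ball $B(0,4b_0)$ of the norm in use. Fix a smooth $\phi$ with $\int_\Omega\phi=0$ and $\phi=1$ on $B(0,3b_0)$. Fix a smooth, rotation-invariant $\chi\not\equiv0$ supported in $B(0,b_0)$. For $\xi\ge1$ put $\chi_\xi(x)=\chi(x)\sin(\xi x_1)$, which has integral zero. On $\Omega$ let
$$f_X=1+\tau\phi+q\epsilon\chi_\xi,\qquad f_Y=1+\tau\phi-p\epsilon\chi_\xi .$$
These densities lie in $\mathcal F$ when $|\tau|,|\epsilon|\le\epsilon_0$, for a small constant $\epsilon_0$. The Fisher information of the sample about either parameter is at most $Cn$.

We have $f=1+\tau\phi$ and $\psi f=(p-q)f+2pq\epsilon\chi_\xi$. The Mecke formula gives
$$\mathbb E_\Pi S_k=n^2\iint(\psi f)(x)\,(\psi f)(y)\,\Pr\big(\Pi(B(x,|y-x|))=k-1\big)\,dx\,dy .$$
This is a quadratic polynomial in $\epsilon$. For $x,y$ in the support of $\chi$, the ball in the integrand lies where $f=1+\tau$. So the coefficient of $\epsilon^2$ is exactly $4p^2q^2n\,\beta(\tau)$, where
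$$\beta(\tau)=\frac1{1+\tau}\,\mathbb E\int\chi_\xi(x)\chi_\xi(x+R\Theta)\,dx,\qquad R=\Big(\frac{\Gamma_k}{n(1+\tau)v_d}\Big)^{1/d}.$$
Here $\Gamma_k$ is a Gamma variable of shape $k$, and $\Theta$ is independent of it and uniform on the unit sphere of the norm.

**The lower bound $c/n$.** Take $\xi=1$ and $\tau=0$. Then $\beta(0)=\|\chi_1\|_2^2+O(r)\ge c$ for small $\kappa$. Hence two of the Poisson means at $\epsilon=-\epsilon_0,0,\epsilon_0$ differ by at least $cn$. By (10), so do the fixed-size means, after decreasing $\kappa$.

At some intermediate $\epsilon$ we thus have $|\partial_\epsilon\mathbb ES_k|\ge cn$. The Cramér–Rao inequality gives $\mathbb V[S_k]\ge cn$. This settles the Euclidean case $d\ge3$, and every case with bounded $k$.

**The remaining lower bounds.** Take $\xi=\sqrt k\,(nv_d/k)^{1/d}$. A product formula and integration by parts give, uniformly in $z$,
$$\int\chi_\xi(x)\chi_\xi(x+z)\,dx=\tfrac12\cos(\xi z_1)\,a(z)+O(1/\xi),\qquad a(z)=\int\chi(x)\chi(x+z)\,dx .$$
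The function $a$ is rotation-invariant and Lipschitz, with $a(0)>0$. The function $j(z)=\mathbb E\cos(z\Theta_1)$ is:

- $\cos z$ on the line;
- $J_0(z)=\sqrt{2/(\pi z)}\cos(z-\pi/4)+O(z^{-3/2})$ in the Euclidean plane;
- $d^{-1}\cos z+(1-d^{-1})\sin(z)/z$ for the maximum norm.

In each case $j$ oscillates near $z=\sqrt k$ with amplitude of order $\sqrt{\Lambda/k}$.

Put $\tau=w/\sqrt k$ with $0\le w\le2\pi d$. As $k\to\infty$,
$$\xi R=\sqrt k+(G_k-w)/d+o_P(1),\qquad G_k=(\Gamma_k-k)/\sqrt k\Rightarrow\mathcal N(0,1),$$
and $\Pr(\Gamma_k\notin I)\le Ce^{-ck}$. For the Euclidean norm, $a(R\Theta)$ does not depend on $\Theta$, so we average over $\Theta$ before replacing it by $a(0)+O(r)$. For the maximum norm we replace it directly. Uniformly in $w$, this yields
$$\beta(w/\sqrt k)=\sqrt{\Lambda/k}\,\big\{c_*\cos(\sqrt k-w/d-z_*)+o(1)+O(r)\big\}$$
for constants $c_*>0$ and $z_*$.

So for large $k$ and small $\kappa$, there are $\tau,\tau'\in[0,2\pi d/\sqrt k]$ with $|\beta(\tau)-\beta(\tau')|\ge c\sqrt{\Lambda/k}$. Fix $0<\epsilon\le\epsilon_0$ and take second differences at the amplitudes $-\epsilon,0,\epsilon$. At one of these three amplitudes, the Poisson means at $\tau$ and $\tau'$ differ by at least $c\epsilon^2n\sqrt{\Lambda/k}$. By (10), the same holds for the fixed-size means provided that
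$$\epsilon^2\ge C'\sqrt{k/n} \tag{11}$$
for a large constant $C'$.

Since $|\tau-\tau'|\le C/\sqrt k$, some intermediate point has $|\partial_\tau\mathbb ES_k|\ge c\epsilon^2n\sqrt\Lambda$. At that point the Cramér–Rao inequality gives
$$\mathbb V[S_k]\ge c\,\epsilon^4n\Lambda .$$
Taking $\epsilon=\epsilon_0$ and $\kappa$ small completes the proof of Theorem 2.1.

For Theorem 2.2(b), take $\epsilon=c\xi^{-\gamma}$ with $c$ small. As $\tau\to0$, the densities then satisfy the Hölder bound for large $n$. With $k\asymp\sqrt n$, we have $\xi\asymp n^{3/4}$ for $d=1$ and $\xi\asymp n^{1/2}$ for $d=2$. Condition (11) holds for large $n$ in the stated ranges of $\gamma$. Finally, $\epsilon^4\Lambda$ has order $n^{1/2-3\gamma}$ and $n^{1/4-2\gamma}$, respectively. ∎

### 5.4 Proof of Theorem 2.3

Put $k=k_1$. Constants may now depend on $W$, $L$ and $\sup k_L/k_1$. The functions $f$ and $\psi$ depend on $n$ through $N/n$, but they are equicontinuous and converge uniformly. In limits we use the same letters for their limiting values.

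We first identify the local structure of the graph. Call a pair of points *mutual* if each is a neighbor of the other at one of the ranks $k_1,\dots,k_L$.

**Lemma 5.6.** *For every interior point $y$ of $\Omega$,*
$$\mathbb E_\Pi\deg_{k_l}(y)\to1,\qquad\mathbb E_\Pi\deg_{k_l}(y)\deg_{k_m}(y)\to1+1_{l=m}.$$
*The expected number of mutual pairs containing $y$ tends to zero.*

**Proof.** Let $I'=[k_1/2,2k_L]$ and $t(x)=n\mu(B(x,|x-y|))$. We have $n\mu\{x:t(x)\le t\}\le Ct$. By the Mecke formula and a dyadic split as in (2), the expected number of incoming edges with $t(x)\notin I'$ tends to zero. By Lemma 5.4 and Hölder's inequality, these edges can be ignored in all three assertions.

For the other edges, $x=y+s\theta$ with $s\asymp r$, and the balls lie inside $\Omega$ for large $n$. With $t_\theta$ as in Lemma 5.4,
$$t_\theta'(s)=nd\,v_ds^{d-1}\int f(x+s\theta')(1+\theta\cdot\theta')\,d\sigma(\theta').$$
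Continuity of $f$ therefore gives $n\,d\mu(x)=(1+o(1))\,dt\,d\sigma(\theta)$ uniformly. The mean in-degree is $(1+o(1))\Pr(\Gamma_{k_l}\in I')\to1$.

Next consider ordered pairs $x\ne x'$ with $Q_{k_l}(x)=Q_{k_m}(x')=y$. Their expected number is $(1+o(1))\iint\Psi\,d\sigma(\theta)\,d\sigma(\theta')$, where
$$\Psi=\iint_{I'\times I'}\pi\big(a-1_{x'\in B},\ b-1_{x\in B'}\big)\,dt\,dt',\qquad a=k_l-1,\quad b=k_m-1 .$$
Here $B$ and $B'$ are centered at $x$ and $x'$, and have $y$ on their boundaries.

Let $\Delta_i(\theta)$ now be the time spent in state $i$ during $I'$. Then
$$\iint_{I'\times I'}\pi(i,j)\,dt\,dt'=\mathbb E\Delta_i(\theta)\Delta_j(\theta')\le2,$$
so $\Psi\le8$. Fix $\theta\ne\theta'$. Then $\rho\ge c|\theta-\theta'|$, so by Lemma 5.3 bounded shifts of the arguments of $\pi$ change the integral by $O(k^{-1/2})$. For each fixed integer $J\ge1$, it follows that
$$\Psi=\mathbb E\Big[\Delta_b(\theta')\cdot\frac1J\sum_{i=0}^{J-1}\Delta_{a+i}(\theta)\Big]+o(1).$$

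Up to $o(1)$ in $L^2$, the variables $\Delta_{a+i}(\theta)$ are independent unit exponentials, and $\Delta_b(\theta')$ is a unit exponential. The Cauchy–Schwarz inequality gives $\limsup|\Psi-1|\le\sqrt{2/J}$. Hence $\Psi\to1$, and by dominated convergence the expected number of pairs tends to one. The terms $x=x'$ add $1_{l=m}$.

For a mutual pair, the balls $B(x,|x-y|)$ and $B(y,|x-y|)$ both have $n\mu$-mass of order $k$, and $\rho\ge c$. By Lemma 5.3 the expected number of such pairs is at most
$$Ck^{-1/2}\sum_l\int_{I'}g(t-k_l+1)\,dt\to0 .\qquad∎$$

Let $w(y)=\sum_lW_l\deg_{k_l}(y)$. At interior points its mean tends to $1$ and its variance tends to $\|W\|_2^2$. For bounded Borel $b$ and $i=0,1,2$, we claim that
$$\frac1n\sum_{y\in\Pi}b(y)\,w(y)^i\to\big(1+1_{i=2}\|W\|_2^2\big)\int b\,d\mu\quad\text{in probability}. \tag{12}$$
The means converge by Lemmas 5.4 and 5.6. Discard the edges longer than a fixed $\varepsilon$. With probability tending to one this changes nothing, and the limit of the mean is unaffected. The truncated $w(y)$ is determined within distance $2\varepsilon$ of $y$.

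After one more point is inserted, the in-degree at rank $j$ is at most $\deg_j(y)+\deg_{j-1}(y)+1$. So (1) and Lemma 5.4 bound the variance of the truncated average by $C(1/n+\varepsilon^d)$. Letting $\varepsilon\to0$ proves (12).

**The Poisson limit.** Let $u:\Omega\to[0,1]$ be continuous and not identically zero, and put $S^u=\sum_lW_lS^u_{k_l}$. Let $\phi$ be a bounded function of the labelled point, and put $\varphi=2\ell\psi-\psi^2$. We show that $S^u+\sum_x\phi(x)$, centered and divided by $\sqrt n$, is asymptotically normal with variance
$$\int(u\varphi+\phi)^2d\hat\mu+\|W\|_2^2\int u^2(1-\psi^2)\,d\mu. \tag{13}$$
As in [10, 11], we condition on the locations. Write $\eta=\ell-\psi$ and $\phi=\phi_0+\phi_1\eta$, where $\phi_0,\phi_1$ are functions of location.

Apply Proposition 5.5 with $v=\psi$, and with $u\psi$ in place of $u$. Our assumptions give $k\to\infty$ and $\Lambda\omega(r)^2\to0$. So the conditional mean equals $\sum_x(u\psi^2+\phi_0)(x)$ plus a term of variance $o(n)$. After centering and scaling, it is asymptotically normal with variance $\int(u\psi^2+\phi_0)^2d\mu$.

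The conditionally centered part is
$$\sum_yc_y\,\eta(y)+\sum_x\sum_lW_l\,u(x)\,\eta(x)\,\eta(Q_{k_l}(x)).$$
The longest edge tends to zero in probability, so uniformly in $y$,
$$c_y=u(y)\psi(y)\big(1+w(y)\big)+\phi_1(y)+o_P(1)\Big(1+\sum_l\deg_{k_l}(y)\Big).$$

The variables $\eta(y)$ and their products over distinct unordered pairs are conditionally orthogonal. A pair occurs twice in the double sum only if it is mutual, and there are $o_P(n)$ mutual pairs. By (12), the conditional variance divided by $n$ converges in probability to
$$\int(1-\psi^2)\Big[(2u\psi+\phi_1)^2+\|W\|_2^2\,u^2\psi^2\Big]d\mu+\|W\|_2^2\int u^2(1-\psi^2)^2d\mu>0. \tag{14}$$

Given the locations, the statistic is a sum of $O_P(n)$ bounded terms, each depending on $L+1$ independent labels. Their dependency graph has maximum degree at most $C(1+\max_{y,l}\deg_{k_l}(y))$. By Lemma 5.4, this is at most $n^{1/10}$ with probability tending to one.

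We use the following consequence of Stein's method [16, §3.2]. Suppose a sum of $O(n)$ uniformly bounded variables has variance at least $cn$ and a dependency graph of maximum degree $D\ge1$. Then the standardized sum is within Wasserstein distance $O(D^2/\sqrt n)$ of $\mathcal N(0,1)$.

The conditional law therefore converges in probability to the normal law with the deterministic variance (14). Conditioning inside the characteristic function shows that the two parts are asymptotically independent. Since $\varphi=\psi^2+2\psi\eta$, their variances add up to (13).

**Fixed sample sizes.** We use the conditioning method of Le Cam and Holst; see [17]. Take concentric balls of radii $\varepsilon,2\varepsilon,3\varepsilon$ inside $\Omega$. Choose $u$ equal to zero on the second ball and to one outside the third. Let $G$ be the complement in $\Omega$ of the first.

With probability tending to one, $S^u$ is determined by the points in $G$. By (13) and the Cramér–Wold device, it is jointly asymptotically normal with the counts of each label inside and outside $G$.

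By the Poisson local limit theorem, the density (3) differs by a uniform $o(1)$ from a bounded continuous function of the normalized counts in $G$. That function is (3) with normal densities in place of the probabilities. It conditions the Gaussian limit on both centered total counts being zero. In (13), this conditioning removes the projection of $u\varphi$ onto the two label indicators.

Hence, for fixed sample sizes, $n^{-1/2}(S^u-\mathbb E_\Pi S^u)$ is asymptotically centered normal with variance
$$p\,\mathbb V[(u\varphi)(X_1)]+q\,\mathbb V[(u\varphi)(Y_1)]+\|W\|_2^2\int u^2(1-\psi^2)\,d\mu. \tag{15}$$

For small $\varepsilon$, (4) and Proposition 5.5 give
$$\limsup_n\ n^{-1}\,\mathbb E\big(S^{1-u}-\mathbb E_\Pi S^{1-u}\big)^2\le C\varepsilon^d .$$
Letting $\varepsilon\to0$ extends the normal limit (15) to $u=1$. By (9), the variables $n^{-1/2}(S^1-\mathbb E_\Pi S^1)$ are bounded in $L^2$, so their means tend to zero. We may therefore center at $\mathbb ES^1$.

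Finally, $\varphi=1-4q^2f_Y^2/f^2$ on the $X$ points and $\varphi=1-4p^2f_X^2/f^2$ on the $Y$ points. Also $\int(1-\psi^2)\,d\mu=4pq(1-D_p)$. Since $\widehat D^W=1-(n-S^1)/(4pqn)$, dividing (15) at $u=1$ by $16p^2q^2$ gives the stated variance. ∎
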